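# How Much Is Gained by Integrating Out a Stick-Breaking Prior?

Claude

*Autonomous unpublished manuscript*

The blocked Gibbs sampler draws the random measure of a mixture model, whereas the accelerated Pólya urn sampler integrates it out. We ask how far apart their efficiencies can be. Suppose that each observation's likelihood varies by a factor of at most $\omega$. For Pitman–Yor priors, and for symmetric Dirichlet priors with at least $n$ atoms, we prove that every additive functional of the stationary chain has the same variance under both samplers up to a factor of order $\omega$, uniformly in the sample size $n$. In the Pitman–Yor case the blocked sampler must refresh its labels. A version with labels holds for stick-breaking priors with $a_{k+1}+b_{k+1}\ge b_k$. Suppose instead that each likelihood is at most $\kappa$ times its mean under the base measure, and that the Dirichlet prior has at least $2n$ atoms. Then the factor is $O(\kappa^2\log n)$ for the random-scan urn sampler, and a one-sided bound of this order holds for a fixed scan. Examples show that the dependence on $\kappa$, the condition on the sticks, and the refreshing of labels cannot be dropped.

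KEY WORDS: Batch means; Blocked Gibbs sampler; Collapsing; Harnack equivalence; Pitman–Yor process; Pólya urn Gibbs sampler; Systematic scan.

## 1. INTRODUCTION

This article bounds the difference in efficiency between the two Gibbs samplers that Ishwaran and James (2001), hereafter IJ, gave for the model

$$
(X_i\mid Y_i,\theta)\overset{\rm ind}{\sim}f(\cdot\mid Y_i,\theta),\qquad (Y_i\mid P)\overset{\rm iid}{\sim}P,\qquad P\sim\mathcal P,\qquad i=1,\dots,n. \tag{1}
$$

Here $\mathcal P$ is a stick-breaking prior with nonatomic base measure $H$, and $\theta$ has an independent prior. The *Pólya urn sampler* integrates out $P$ and updates the $Y_i$ in turn (Escobar 1994). Its accelerated version also redraws the distinct values among them (West, Müller, and Escobar 1994). The *blocked sampler* draws $P$ and then all the $Y_i$ at once.

IJ argued that the blocked sampler should do at least as well as the urn. Conventional wisdom favors the urn (see Papaspiliopoulos and Roberts 2008). Yet in Tables 1–3 of IJ, batch means have almost the same standard deviation under the blocked and accelerated samplers. Is this near tie a property of the example or of the algorithms?

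Fix the data, assume that $n\ge2$ and that the posterior is proper, and put

$$
f_i(y)=\frac{f(X_i\mid y,\theta)}{\sup_{y'}f(X_i\mid y',\theta)},\qquad 
\omega=\sup_{i,\theta}\frac1{\inf_y f_i(y)},\qquad 
\kappa=\sup_{i,\theta}\frac1{H(f_i)}.
$$

We assume that the denominator of $f_i$ is finite, and write $H(f)$ for $\int f\,dH$. Note that $1\le\kappa\le\omega$.

For the priors of Section 2.1, and with labels treated alike in the two samplers, a bounded ratio is a property of the algorithms. When $\omega<\infty$, Theorem 1 compares the variances of all additive functionals, in both directions and for any fixed scan. For a Dirichlet process with mass at least 1, the factor is at most $2+16\omega$. Theorem 2 needs only $\kappa<\infty$ and gives a factor $O(\kappa^2\log n)$. It covers Pitman–Yor priors and symmetric Dirichlet priors with at least $2n$ atoms, and it is two-sided for a random scan and one-sided for a fixed scan. Neither theorem assumes that either chain mixes quickly, or that the model is correct.

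### 1.1 Relation to Earlier Work

Liu (1994) and Liu, Wong, and Kong (1994) showed that collapsing does not increase the norm of certain Gibbs operators. The closest result for mixtures is Proposition 5 of Ascolani, Manildo, and Zanella (2025). It shows that a random-scan marginal sampler for finite mixtures has no larger asymptotic variance than the random-scan conditional sampler. These results say that collapsing helps, but do not limit how much. We know of no earlier such limit for model (1).

The scan is a second obstacle. General comparisons of fixed and random scans can lose a factor of order $n^2$ per sweep (Gaitonde and Mossel 2024; Kwon 2026). Theorem 1 loses no power of $n$.

In operator language, our two-sided conclusion is *Harnack equivalence* (Badea, Suciu, and Timotin 2015, Theorem 2.1). Lemma 3 is a quantitative form of the known fact that Shmul'yan equivalence implies Harnack equivalence (see Badea and Suciu 2015). The telescoping of projections is in the spirit of Gao (2015), and the rerouting of moves in Section A.5 is in the spirit of Diaconis and Saloff-Coste (1993).

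### 1.2 Outline of the Text

Section 2 describes the priors and samplers. Section 3 treats the case $\omega<\infty$, and Section 4 the case $\kappa<\infty$. Section 5 discusses labels, counterexamples, and what remains open. All proofs are in the Appendix.

## 2. PRIORS AND SAMPLERS

### 2.1 Three Urns

For a list $\mathbf y$ of $k$ points, let $\mathcal P_{\mathbf y}$ be the prior law of $P$ given that its first $k$ draws are $\mathbf y$. The *urn* is the scaled prediction rule $\nu_{\mathbf y}=(b+k)\int P\,\mathcal P_{\mathbf y}(dP)$, with $b$ as follows.

**(PY)** The prior is the Pitman–Yor process with $0\le a<1$ and $b>-a$. Put $\gamma=0$.

**(DP$_N$)** The prior has $N\ge n$ atoms and Dirichlet$(\gamma,\dots,\gamma)$ weights, where $\gamma=\alpha/N$. Put $a=-\gamma$ and $b=\alpha$.

In both settings, if $\mathbf y$ has distinct values $y_1^*,\dots,y_m^*$ with multiplicities $n_j^*$, then

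$$
\nu_{\mathbf y}=(b+am)H+\sum_{j=1}^m(n_j^*-a)\delta_{y_j^*}. \tag{2}
$$

Moreover, $P\{y_j^*\}\sim\mathrm{Beta}(n_j^*-a,\,b+k-n_j^*+a)$ under $\mathcal P_{\mathbf y}$ (Pitman 1996).

**(SB)** The prior is $\sum_{k\le N}p_k\delta_{Z_k}$, $2\le N\le\infty$, with iid atoms $Z_k\sim H$ and weights $p_k=V_k\prod_{j<k}(1-V_j)$ that sum to 1. The $V_k$, $k<N$, are independent Beta$(a_k,b_k)$ variables, $V_N=1$ if $N<\infty$, and

$$
a_{k+1}+b_{k+1}\ge b_k\qquad\text{whenever }k+1<N. \tag{3}
$$

In this setting both samplers keep the labels $K_i$, where $Y_i=Z_{K_i}$. We read $K_i$ for $Y_i$, $\sum p_k\delta_k$ for $P$, and $(\mathbf Z,\theta)$ for $\theta$. We put $b=a_1+b_1$ and $\gamma=0$.

Condition (3) holds for all four families listed by IJ: the Dirichlet, Pitman–Yor, finite dimensional Dirichlet, and beta two-parameter priors. It also holds for their truncations. It ensures that a draw only adds mass to the urn.

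**Lemma 1.** In settings (PY) and (SB), the increment $\nu_{\mathbf y,y}-\nu_{\mathbf y}$ is a probability measure. In setting (DP$_N$), it is $\delta_y$ if $y$ occurs in $\mathbf y$, and $(1+\gamma)\delta_y-\gamma H$ otherwise.

### 2.2 The Samplers

Let $\pi$ be the posterior of $(P,\mathbf Y,\theta)$, so that

$$
\pi(dP,d\mathbf Y\mid\theta)\propto\mathcal P(dP)\prod_{i=1}^nf_i(Y_i)P(dY_i).
$$

Given $(\mathbf Y,\theta)$, the law of $P$ is $\mathcal P_{\mathbf Y}$. Given $(P,\theta)$, the $Y_i$ are independent. On $L^2(\pi)$ define the projections

$$
\Pi=E(\cdot\mid\mathbf Y,\theta),\quad U_i=E(\cdot\mid\mathbf Y_{-i},\theta),\quad Q=E(\cdot\mid P,\theta),\quad Q_i=E(\cdot\mid P,\mathbf Y_{-i},\theta).
$$

The $Q_i$ commute, and their product is $Q$. Let $\mathcal H$ be the subspace of functions of $(\mathbf Y,\theta)$. We consider three *allocation steps*, written as Markov operators on $\mathcal H$:

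$$
D=\Pi Q,\qquad U=U_1\cdots U_n,\qquad \bar U=\Big(\frac1n\sum_iU_i\Big)^n.
$$

These are the blocked step, the urn sweep, and $n$ random-scan urn updates. Renumbering the observations gives any other fixed order.

An iteration consists of an allocation step followed by a posterior-invariant kernel $R$ on $(\mathbf Y,\theta)$ that is common to the samplers. The *standard choice* is $R=SA$. Here $S$ redraws $\theta$ given $\mathbf Y$, and the acceleration step $A$ redraws the distinct values given the partition and $\theta$. Thus $USA$ is the accelerated urn sampler of IJ.

In setting (DP$_N$), symmetry of the labels shows that $DSA$ is the chain on $(\mathbf Y,\theta)$ induced by their blocked sampler. In setting (PY), it is the untruncated blocked sampler with labels redrawn given $\mathbf Y$ at each iteration. In setting (SB), let $S$ redraw the original parameter $\theta$ and let $A$ redraw $\mathbf Z$. Then $DSA$ is their blocked sampler exactly, and $USA$ is the same algorithm with the weights integrated out.

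### 2.3 Measuring Efficiency

Let $W_1,W_2,\dots$ be the stationary chain, recorded before each allocation step. For $\psi_1,\dots,\psi_t\in\mathcal H$, write $V_D$, $V_U$, and $V_{\bar U}$ for

$$
\operatorname{var}\{\psi_1(W_1)+\dots+\psi_t(W_t)\}
$$

under the three samplers. For $\psi\in\mathcal H$ and $0<\lambda<1$, define the discounted variance

$$
\sigma^2(\psi)=(1-\lambda)^2\sum_{t\ge1}\lambda^{t-1}\operatorname{var}\sum_{s\le t}\psi(W_s)=\sum_{k\in\mathbb Z}\lambda^{|k|}\operatorname{cov}\{\psi(W_1),\psi(W_{1+|k|})\},
$$

with the same subscripts. As $\lambda\uparrow1$, it tends to the asymptotic variance whenever that exists. A comparison of the $V$'s therefore covers batch means of every length, discounted variances, and asymptotic variances.

## 3. KERNELS BOUNDED AWAY FROM ZERO

The first ingredient says that, once the other coordinates are known, $P$ carries little information about $Y_i$. Put

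$$
r_i=\frac{2+3\gamma}{\nu_{\mathbf Y_{-i}}(f_i)-\gamma H(f_i)}.
$$

**Lemma 2.** In any of the three settings:

(a) If $h\in\mathcal H$ and $U_ih=0$, then $U_i[(Q_ih)^2]\le\dfrac{r_i}{1+r_i}U_i[h^2]$.

(b) If $g\in L^2(\pi)$ is a function of $(P,\theta)$ and $\bar g=\Pi g$, then $U_i[(\bar g-U_i\bar g)^2]\le r_i\,U_i[(g-\bar g)^2]$.

The second ingredient reduces the comparison of whole trajectories to one inequality. For a contraction $T$, write $\Delta_T(v)^2=\|v\|^2-\|Tv\|^2$.

**Lemma 3.** Let $M$ be $U$ or $\bar U$. Suppose that

$$
|\langle u,(D-M)v\rangle|\le\eta\,\Delta_D(u)\,\Delta_M(v)\qquad\text{for all }u,v\in\mathcal H. \tag{4}
$$

Then, for every $R$, $t$, and $\psi_1,\dots,\psi_t$, each of $V_D$ and $V_M$ is at most $2+4\eta^2$ times the other.

**Theorem 1.** In any of the three settings, suppose that $\omega<\infty$. Then, for every $R$, every $t$, and all $\psi_1,\dots,\psi_t\in\mathcal H$,

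$$
C_1^{-1}V_U\le V_D\le C_1V_U,\qquad C_1=2+\frac{8(2+3\gamma)\,\omega n}{n-1+b-\gamma}.
$$

For example, $\omega$ is bounded uniformly in $n$ for a continuous positive kernel when the data and parameters range over compact sets. Because $R$ is arbitrary, it may include split–merge moves or Metropolis updates of nonconjugate parameters.

## 4. BOUNDED KERNELS

A normal kernel with a normal base measure has $\omega=\infty$, but $\kappa$ is finite. With kernel $\mathrm N(y,1)$ and $H=\mathrm N(0,25)$, as in IJ,

$$
\kappa=\sqrt{26}\,\exp\big(\max_iX_i^2/52\big),
$$

which is below 6.1 if all $|X_i|\le3$.

In this section and its proofs, $C$ and $c$ are positive constants that depend only on $(a,b)$ in setting (PY) and only on $\alpha$ in setting (DP$_N$).

**Theorem 2.** Assume setting (PY), or setting (DP$_N$) with $N\ge2n$. Suppose that $\kappa<\infty$, and let $C_2=C\kappa^2\log n$.

(a) For every $R$, every $t$, and all $\psi_1,\dots,\psi_t\in\mathcal H$,
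$$C_2^{-1}V_{\bar U}\le V_D\le C_2V_{\bar U}.$$

(b) For the standard choice of $R$, every $\lambda$, and every $\psi\in\mathcal H$,
$$\sigma_D^2(\psi)\le C_2\{\sigma_U^2(\psi)+\operatorname{var}\psi\}.$$

The main step is to show that a function that changes slowly under the blocked step is close to one that changes slowly under the urn. Define

$$
\mathcal E_D(u)=\|u-Qu\|^2=\langle u,(I-D)u\rangle,\qquad\mathcal E_U(u)=\sum_i\|u-U_iu\|^2.
$$

**Theorem 3.** Under the assumptions of Theorem 2, for each $u\in\mathcal H$ there is a $z\in\mathcal H$ with

$$
\|u-z\|^2+\mathcal E_U(z)\le C\kappa^2(\log n)\,\mathcal E_D(u).
$$

Taking $z=Du$ in Lemma 2(b) gives such a bound with the random weight $\sum_ir_i$. This weight can be of order $n$ when many observations are poorly fitted. The proof shows that those states cannot be bottlenecks. Opening one new cluster leads to far more probable states, and every urn move can be rerouted through them.

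## 5. LABELS AND COUNTEREXAMPLES

### 5.1 The Stick-Breaking Order

For a Pitman–Yor prior, write $\sigma^2_{\rm lab}$ for the discounted variance under the blocked sampler that keeps its labels. This is $DSA$ in setting (SB), with $N=\infty$, $a_k=1-a$, and $b_k=b+ka$. IJ expected blocking to be the more efficient method for priors other than the Dirichlet process. When $\omega<\infty$, any such advantage is bounded for the Pitman–Yor family.

**Corollary 1.** In setting (PY) with $\omega<\infty$ and the standard choice of $R$, every square integrable $\psi(\mathbf Y,\theta)$ satisfies $\sigma_U^2(\psi)\le28\,C_1\,\sigma^2_{\rm lab}(\psi)$.

Slow mixing over labels is a familiar difficulty (Porteous, Ihler, Smyth, and Welling 2006; Papaspiliopoulos and Roberts 2008). Part (c) of the next theorem shows that it rules out a converse, even for functions that ignore the labels.

### 5.2 The Conditions Cannot Be Dropped

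**Theorem 4.** Each of the following holds for the standard choice of $R$, some nonconstant $\psi$, some $\lambda$, and an absolute constant $c>0$.

(a) For each $\kappa\ge4$ there is a Dirichlet process model with $n=2$ and this value of $\kappa$ in which $\sigma_U^2=\operatorname{var}\psi$ and $\sigma_D^2\ge c(\kappa/\log\kappa)\,\sigma_U^2$.

(b) For each $n\ge2$ there is a stick-breaking prior with $N=3$, violating (3), for which $\omega=1$ and the samplers with labels satisfy $\sigma_D^2>(n/5)\,\sigma_U^2$.

(c) For all large $n$ there is a Dirichlet process model with $\omega=2$ and $\psi=\psi(\mathbf Y)$ in which $\sigma_U^2\le1$ and $\sigma^2_{\rm lab}\ge\exp(cn)$.

### 5.3 Limitations

Our bounds are per iteration and at stationarity. They do not cover the sampler of MacEachern (1994), which also integrates out the atoms. We have not proved the reverse of Theorem 2(b), and we do not know whether the factor $\log n$ is needed. The best power of $\kappa$ lies between 1 and 2. Finally, the finite Dirichlet experiment of IJ has $N=n$, which is outside the range of Theorem 2.

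## APPENDIX: PROOFS

### A.1 Proof of Lemma 1

The first two settings follow from (2). In setting (SB), conditioning adds to $a_k$ the number of labels equal to $k$, and adds to $b_k$ the number exceeding $k$. This preserves (3) and increases $a_1+b_1$ by the length of the list. So it suffices to treat the empty list.

Put $c_k=a_k+b_k$. For $k<l$, the beta moments and (3) give

$$
\frac{E(p_kp_l)}{E(p_k)E(p_l)}=\frac1{1+1/c_k}\prod_{j<k}\frac{1+1/b_j}{1+1/c_j}\ge\frac1{1+1/c_1}.
$$

For $k=l$ the ratio is at least 1. Hence $(c_1+1)E(p_l\mid K_1=k)\ge c_1E(p_l)$ for all $k,l$. The increment is thus nonnegative, and it has mass 1. ∎

### A.2 Proof of Lemma 2

(a) Condition on $(\mathbf Y_{-i},\theta)$. Write $f=f_i$, $\nu=\nu_{\mathbf Y_{-i}}$, and $\tau=b+n-1$. Let $\nu_y$ and $\nu_{y,z}$ be the urns after further draws $y$ and $z$. The conditional law of $(P,Y_i)$ is $\tau f(y)P(dy)\mathcal P_{\mathbf Y_{-i}}(dP)/\nu(f)$. Therefore

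$$
U_i[h^2-(Q_ih)^2]=\frac1{2(\tau+1)\nu(f)}\iint\{h(y)-h(z)\}^2f(y)f(z)\,m(y,z)\,\nu(dy)\nu_y(dz),
$$

where $m(y,z)$ is the mean of $1/P(f)$ under $\mathcal P_{\mathbf Y_{-i},y,z}$. By Jensen's inequality and Lemma 1,

$$
m(y,z)\ge\frac{\tau+2}{\nu_{y,z}(f)}\ge\frac{\tau+1}{\nu(f)+2+2\gamma}.
$$

Lemma 1 also gives

$$
\nu(dy)\nu_y(dz)\ge\nu(dy)\nu(dz)-\gamma\beta H(dy)H(dz).
$$

The last term occurs only in setting (DP$_N$), where $\beta H$ is the nonatomic part of $\nu$.

Because $\nu(fh)=0$, the integral of $\{h(y)-h(z)\}^2f(y)f(z)$ against $\nu\times\nu$ is $2\nu(f)\nu(fh^2)$. Against $\beta H\times H$ it is at most $2H(f)\nu(fh^2)$. Thus

$$
U_i[h^2-(Q_ih)^2]\ge\frac{\nu(f)-\gamma H(f)}{\nu(f)+2+2\gamma}\,U_i[h^2]\ge\frac{U_i[h^2]}{1+r_i}.
$$

(b) Put $h=\bar g-U_i\bar g$ and $g_0=g-U_ig$. Then $\Pi g_0=h$ and $Q_ig_0=g_0$, so $U_i[h^2]=U_i[g_0Q_ih]$. The Cauchy–Schwarz inequality and (a) give

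$$
U_i[h^2]\le\frac{r_i}{1+r_i}U_i[g_0^2]=\frac{r_i}{1+r_i}\big\{U_i[h^2]+U_i[(g-\bar g)^2]\big\}.
$$

Rearranging proves (b). ∎

### A.3 Proof of Lemma 3

Center the $\psi_s$. Put $T_1=DR$ and $T_2=MR$, and define

$$
u_s=\psi_s+T_1^*u_{s-1},\qquad v_s=\psi_s+T_2v_{s+1},\qquad u_0=v_{t+1}=0.
$$

Expanding the variances, and using that $R$ is a contraction and $D=D^*$, we obtain

$$
V_D=\sum_s\big(\|u_s\|^2-\|T_1^*u_{s-1}\|^2\big)\ge\sum_{s<t}\Delta_D(u_s)^2,
$$

$$
V_M=\sum_s\big(\|v_s\|^2-\|T_2v_{s+1}\|^2\big)\ge\sum_{s<t}\Delta_M(Rv_{s+1})^2.
$$

The identity $T_1^k-T_2^k=\sum_{j<k}T_1^j(T_1-T_2)T_2^{k-1-j}$ gives

$$
V_D-V_M=2\sum_{s<t}\langle u_s,(D-M)Rv_{s+1}\rangle.
$$

By (4), $|V_D-V_M|\le2\eta(V_DV_M)^{1/2}$. Squaring gives $V_D^2+V_M^2\le(2+4\eta^2)V_DV_M$, which implies the claim. ∎

### A.4 Proof of Theorem 1

The measure $\nu_{\mathbf Y_{-i}}-\gamma H$ is nonnegative. In setting (DP$_N$) this uses $N\ge n$. Its mass is $n-1+b-\gamma$, so

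$$
r_i\le r:=\frac{(2+3\gamma)\omega}{n-1+b-\gamma}.
$$

For $v\in\mathcal H$, put $v_n=v$, $v_{i-1}=U_iv_i$, and $d_i=v_i-v_{i-1}$. Then $v_0=Uv$, $U_id_i=0$, and $\sum\|d_i\|^2=\Delta_U(v)^2$. For any $z\in\mathcal H$,

$$
|\langle z,v-Uv\rangle|=\Big|\sum_i\langle z-U_iz,d_i\rangle\Big|\le\mathcal E_U(z)^{1/2}\Delta_U(v). \tag{5}
$$

Since $v_{i-1}$ does not depend on $Y_i$, we have $Q_iv_i=v_{i-1}+Q_id_i$. Applying $Q_1\cdots Q_{i-1}$ and summing over $i$ gives

$$
Qv-Uv=\sum_iQ_1\cdots Q_i\,d_i.
$$

Lemma 2(a) yields $\|Qv-Uv\|\le\sqrt r\sum\|d_i\|\le\sqrt{nr}\,\Delta_U(v)$.

For $u\in\mathcal H$, Lemma 2(b) with $g=Qu$ yields $\mathcal E_U(Du)\le nr\|Qu-Du\|^2$. Now write

$$
\langle u,(D-U)v\rangle=\langle u-Qu,\,Qv-Uv\rangle+\langle Du,\,v-Uv\rangle.
$$

By the last two bounds and (5), its absolute value is at most

$$
\sqrt{nr}\,\big(\|u-Qu\|+\|Qu-Du\|\big)\Delta_U(v).
$$

Finally, $\|u-Qu\|^2+\|Qu-Du\|^2=\Delta_D(u)^2$. So (4) holds with $\eta^2=2nr$, and Lemma 3 applies. ∎

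### A.5 Proof of Theorem 3

We work conditionally on $\theta$. All bounds are uniform in $\theta$ and can be integrated. Take finite measurable versions of $g=Qu$ and $\bar u=Du$, and put

$$
\xi(P,\mathbf Y)=\{g(P)-\bar u(\mathbf Y)\}^2,\qquad\varepsilon=E\xi.
$$

Both $\varepsilon$ and $\|u-\bar u\|^2$ are at most $\mathcal E_D(u)$. It therefore suffices to find $z$ with

$$
\|z-\bar u\|^2+\mathcal E_U(z)\le C\kappa^2(\log n)\,\varepsilon.
$$

**Step 1: Poorly fitted states.** For a list $\mathbf y$ with $m$ distinct values, put $a^+=\max(a,0)$ and

$$
s_j(\mathbf y)=2+\sum_lf_j(y_l)+a^+mH(f_j),\qquad\Phi(\mathbf y)=\sum_{j=1}^n\frac1{s_j(\mathbf y)}.
$$

The differences $s_j(\mathbf Y)-s_j(\mathbf Y_{-i})$ lie in $[0,2]$, and their sum over $i$ is at most $s_j(\mathbf Y)$. Hence

$$
\Phi(\mathbf Y)\le\Phi(\mathbf Y_{-i})\le2\Phi(\mathbf Y),\qquad\sum_i\{\Phi(\mathbf Y_{-i})-\Phi(\mathbf Y)\}\le2\Phi(\mathbf Y). \tag{6}
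$$

By (2), and since $N\ge2n$ in setting (DP$_N$),

$$
\nu_{\mathbf Y_{-i}}(f_i)-\gamma H(f_i)\ge c\{H(f_i)+s_i(\mathbf Y_{-i})-2\}\ge c\,s_i(\mathbf Y_{-i})/(2\kappa).
$$

Consequently,

$$
\sum_ir_i\le C\kappa\,\Phi(\mathbf Y). \tag{7}
$$

Let $\delta\in(0,1)$ be a constant to be chosen in Step 2, and set

$$
w=32\kappa\delta^{-1}\log n,\qquad\mathcal B=\{\mathbf Y:\Phi(\mathbf Y)>w/2\}.
$$

If $w\ge n$, then $\Phi\le w$, and $z=\bar u$ works by (7) and Lemma 2(b). So assume that $w<n$, which forces $\kappa<n$ and $n>22$. We then have three further consequences of (2):

- $\nu_{\mathbf y}\ge cH$ for nonempty lists of at most $n+2$ points.
- $\nu_{\mathbf Y_{-i}}\le2\nu_{\mathbf Y}$.
- $\nu_{\mathbf y}(f_j)\le Cs_j(\mathbf Y)$ if $\mathbf y$ extends $\mathbf Y$ by at most three points.

**Step 2: Opening a cluster.** For $\mathbf Y\in\mathcal B$, define

$$
\Lambda(y)=\sum_j\frac{f_j(y)}{s_j(\mathbf Y)},\qquad F_{\mathbf Y}=\Big\{y\notin\{Y_1,\dots,Y_n\}:\Lambda(y)\ge\frac{\Phi(\mathbf Y)}{2\kappa}\Big\}.
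$$

Since $\Lambda\le\Phi$ and $H(\Lambda)\ge\Phi/\kappa$, we have $H(F_{\mathbf Y})\ge1/(2\kappa)$. On $F_{\mathbf Y}$ we have $\delta\Lambda\ge8\log n$.

Draw $y\sim H(\cdot\mid F_{\mathbf Y})$. Form a set $J$ by including each $j$ independently with probability $t_j=\delta f_j(y)/s_j(\mathbf Y)$. Let $\mathbf Y^*$ be $\mathbf Y$ with all coordinates in $J$ replaced by $y$. The probability of a given $J$ satisfies

$$
q(J)\le\exp\Big(-\sum_{j\notin J}t_j\Big)\prod_{j\in J}t_j\le n^{-8}\prod_{j\in J}3t_j. \tag{8}
$$

Define $\hat u(\mathbf Y)$ to be the smallest median of $\bar u(\mathbf Y^*)$ given $\mathbf Y$. Off $\mathcal B$, set $\hat u=\bar u$.

For a measure $P$, let $G$ be the event that $J\ne\emptyset$, $P\{y\}>0$, and

$$
\prod_{j\in J}\frac{3\delta P(f_j)}{s_j(\mathbf Y)P\{y\}}\le1.
$$

Suppose that $P\sim\mathcal P_{\mathbf y}$ independently of $J$, where $\mathbf y$ extends $\mathbf Y$ by at most three points and contains $y$ exactly once. We claim that $\delta$ can be chosen so that

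$$
\Pr(G^c\mid\mathbf y)\le1/16. \tag{9}
$$

Indeed, $\Pr(J=\emptyset)\le n^{-8}$. Given a nonempty $J$, the average of $nP(f_j)/s_j(\mathbf Y)$ over $j\in J$ has mean at most $C$. Also, $P\{y\}$ is stochastically larger than a Beta$(1-a^+,|b|+n+3)$ variable, so $\Pr(nP\{y\}<x)\to0$ as $x\downarrow0$, uniformly in $n$. Markov's inequality and the arithmetic–geometric mean inequality now give (9) for a small constant $\delta$.

**Step 3: The new state is much more probable.** We show that, for $(P,\mathbf Y)\sim\pi$,

$$
E\Big[1_{\mathcal B}(\mathbf Y)\sum_{y\in F_{\mathbf Y}}\sum_Jq(J)\,1_G\,\xi(P,\mathbf Y^*)\Big]\le n^{-7}\varepsilon, \tag{10}
$$

where $y$ runs over atoms of $P$.

Given $P$, the $Y_j$ are independent with mass functions $\pi_j(x)=f_j(x)P\{x\}/P(f_j)$. On $G$, (8) gives $q(J)\le n^{-8}\prod_{j\in J}\pi_j(y)$. Insert this bound and sum out the old values $Y_j$, $j\in J$. What remains is at most

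$$
n^{-8}\prod_{j=1}^n\pi_j(Y_j^*)\,\xi(P,\mathbf Y^*),
$$

summed over $y$, $J$, and $(Y_j)_{j\notin J}$. Because $y$ is not a value of $\mathbf Y$, the set $J$ is a whole cluster of $\mathbf Y^*$. Each $\mathbf Y^*$ therefore arises at most $n$ times, and (10) follows.

To apply (10), extend $\mathbf Y\sim\pi$ by $k\le3$ random points, one of which is $y$. Then draw $P$ from its prior law given the extended list. Suppose that each added point has a conditional law at most $Cn^2$ times the prediction rule for that point. By Bayes' theorem, the joint law is then at most

$$
Cn^6\,\pi(dP,d\mathbf Y)\prod_{l\le k}P(dy_l).
$$

Integrating out the points other than $y$, and using $P\{y\}\le1$ and (10), we obtain

$$
E[\xi(P,\mathbf Y^*);\,G,\ \mathbf Y\in\mathcal B]\le C\varepsilon/n. \tag{11}
$$

The same holds if the construction is made only on a subevent. The domination hypothesis holds for a draw from any $H(\cdot\mid F)$ with $H(F)\ge1/(2\kappa)$, because $\nu_{\mathbf y}\ge cH$ and $\kappa<n$. It also holds if the first added point is an urn update of $Y_i$, because

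$$
f_i\,\nu_{\mathbf Y_{-i}}/\nu_{\mathbf Y_{-i}}(f_i)\le C\kappa\,\nu_{\mathbf Y}.
$$

**Step 4: $\hat u$ is close to $\bar u$.** For $\mathbf Y\in\mathcal B$, draw $P\sim\mathcal P_{\mathbf Y,y}$. Given $\mathbf Y$, the law of $P$ has density

$$
\ell(P)=\frac{(b+n)P(F_{\mathbf Y})}{\beta H(F_{\mathbf Y})}
$$

with respect to $\mathcal P_{\mathbf Y}$, where $\beta=b+am\ge c$. By (2), the mean of $\ell(P)$ under this law is at most $1+(1+\gamma)/\{\beta H(F_{\mathbf Y})\}\le C\kappa$. After enlarging $C$, the event $G\cap\{\ell\le C\kappa\}$ has conditional probability at least $7/8$.

With probability at least $1/2$, we have $|\bar u(\mathbf Y^*)-\bar u(\mathbf Y)|\ge|\hat u(\mathbf Y)-\bar u(\mathbf Y)|$. Intersect these two events and insert $g(P)$ to get

$$
\tfrac38(\hat u-\bar u)^2\le2E[\xi(P,\mathbf Y^*);G\mid\mathbf Y]+2C\kappa\,\Pi\xi.
$$

By (11),

$$
\|\hat u-\bar u\|^2\le C\kappa\varepsilon. \tag{12}
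$$

**Step 5: $\hat u$ varies little on $\mathcal B$.** Let $\tilde{\mathbf Y}$ be an urn update of $\mathbf Y$ at $i$. The pair $(\mathbf Y,\tilde{\mathbf Y})$ is exchangeable. When both states lie in $\mathcal B$, perform Step 2 independently for each, obtaining $(y,J,\mathbf Y^*)$ and $(\tilde y,\tilde J,\tilde{\mathbf Y}^*)$. Draw a single $P$ from $\mathcal P_{\mathbf Y,\tilde Y_i,y,\tilde y}$. This law is symmetric in the two states.

Given the two states, independence and the definition of a median show that

$$
|\bar u(\mathbf Y^*)-\bar u(\tilde{\mathbf Y}^*)|\ge|\hat u(\mathbf Y)-\hat u(\tilde{\mathbf Y})|
$$

with probability at least $1/4$. By (9), $G\cap\tilde G$ has probability at least $7/8$. Inserting $g(P)$ gives

$$
\{\hat u(\mathbf Y)-\hat u(\tilde{\mathbf Y})\}^2\le16\,E\big[\xi(P,\mathbf Y^*)1_G+\xi(P,\tilde{\mathbf Y}^*)1_{\tilde G}\mid\mathbf Y,\tilde{\mathbf Y}\big].
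$$

By symmetry and (11),

$$
E\big[\{\hat u(\mathbf Y)-\hat u(\tilde{\mathbf Y})\}^2;\ \mathbf Y,\tilde{\mathbf Y}\in\mathcal B\big]\le C\varepsilon/n. \tag{13}
$$

**Step 6: Patching.** Let $\chi(\mathbf y)$ be $\log_2\{\Phi(\mathbf y)/w\}$ truncated to $[0,1]$. Write $\chi=\chi(\mathbf Y)$ and $\chi_i=\chi(\mathbf Y_{-i})$, and put

$$
z=(1-\chi)\bar u+\chi\hat u,\qquad z_i=(1-\chi_i)U_i\bar u+\chi_iU_i\hat u.
$$

By (12), $\|z-\bar u\|^2\le C\kappa\varepsilon$. Since $z_i$ does not depend on $Y_i$, we have $\mathcal E_U(z)\le\sum\|z-z_i\|^2$, where

$$
z-z_i=(\chi-\chi_i)(\hat u-\bar u)+(1-\chi_i)(\bar u-U_i\bar u)+\chi_i(\hat u-U_i\hat u).
$$

We bound the sum over $i$ of the squared norm of each term.

- By (6), $\sum_i(\chi-\chi_i)^2\le2/\log2$. So the first term contributes at most $C\kappa\varepsilon$, by (12).
- If $\chi_i<1$, then $\Phi(\mathbf Y)<2w$. So the second contributes at most $C\kappa w\varepsilon$, by Lemma 2(b) and (7).
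- If $\chi_i>0$, then $\mathbf Y\in\mathcal B$ whatever the value of $Y_i$, by (6). So the third contributes at most $C\varepsilon$, by (13).

Since $w=C\kappa\log n$, the proof is complete. ∎

### A.6 A Lemma on Discounted Variances

**Lemma 4.** Let $M$ be $D$ or $U$, let $T=MSA$, and let $\psi$ be centered. Define

$$
\mathcal G_M(z)=(1-\lambda)\|z\|^2+\mathcal E_M(z)+\|z-Sz\|^2+\|z-Az\|^2.
$$

(a) For every $z\in\mathcal H$, $\langle\psi,z\rangle^2\le\sigma_M^2(\psi)\,\mathcal G_M(z)$.

(b) If $M=D$ and $u=(I-\lambda T)^{-1}\psi$, then $\sigma_D^2\le2\langle\psi,u\rangle$ and $\mathcal G_D(u)\le7\sigma_D^2$.

*Proof.* Put $u=(I-\lambda T)^{-1}\psi$. Then

$$
\sigma_M^2=2\langle\psi,u\rangle-\|\psi\|^2=(1-\lambda^2)\|u\|^2+\lambda^2\Delta_T(u)^2.
$$

Because $S$ and $A$ are orthogonal projections,

$$
\Delta_T(u)^2=\|u-Au\|^2+\|Au-SAu\|^2+\Delta_M(SAu)^2.
$$

Inequality (5) also holds with $D$ in place of $U$, since $0\le I-D\le I-D^2$. Now write

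$$
\psi=(1-\lambda)u+\lambda\{(I-A)u+(I-S)Au+(I-M)SAu\}.
$$

Taking the inner product with $z$ and using the Cauchy–Schwarz inequality proves (a).

For (b), note that $\sigma_D^2$ dominates both $\Delta_T(u)^2$ and $(1-\lambda)\|u\|^2$. Thus $\|u-Au\|\le\sigma_D$ and $\|u-Su\|\le\|u-SAu\|\le\sqrt2\,\sigma_D$. Also,

$$
\|u-Qu\|\le\|u-SAu\|+\Delta_D(SAu)\le\sqrt3\,\sigma_D.
$$

Adding the four terms of $\mathcal G_D(u)$ gives the bound. ∎

### A.7 Proofs of Theorem 2 and Corollary 1

Let $K\ge1$ denote the factor $C\kappa^2\log n$ in Theorem 3.

*Theorem 2(a).* Put $L=\sum_i(I-U_i)$ and

$$
\mathcal J(u)=\inf_z\{\|u-z\|^2+\mathcal E_U(z)\}=\langle u,L(I+L)^{-1}u\rangle.
$$

For $0\le x\le n$,

$$
\frac x{1+x}\le1-\Big(1-\frac xn\Big)^n\le\frac{2x}{1+x}.
$$

Hence $\mathcal J(u)\le\langle u,(I-\bar U)u\rangle\le2\mathcal J(u)$.

Since the $Q_i$ commute, $\mathcal E_D(z)\le\sum\|z-Q_iz\|^2\le\mathcal E_U(z)$, and so $\mathcal E_D\le2\mathcal J$. Theorem 3 gives $\mathcal J\le K\mathcal E_D$. Thus

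$$
I-D\le2(I-\bar U),\qquad I-\bar U\le2K(I-D).
$$

Write $D-\bar U=(I-\bar U)-(I-D)$, and apply the Cauchy–Schwarz inequality to each nonnegative form. Because $0\le D,\bar U\le I$, we obtain (4) with $\eta=\sqrt2+\sqrt{2K}$. Now use Lemma 3.

*Theorem 2(b).* Center $\psi$, take $u$ from Lemma 4(b), and take $z$ from Theorem 3. Then $\|u-z\|^2\le7K\sigma_D^2$ and $\mathcal G_U(z)\le CK\sigma_D^2$. By Lemma 4,

$$
\sigma_D^2\le2\langle\psi,z\rangle+2\|\psi\|\,\|u-z\|\le C\sqrt K\,\sigma_D\,(\sigma_U+\|\psi\|).
$$

Dividing by $\sigma_D$ and squaring proves the claim.

*Corollary 1.* On functions of $(\mathbf Y,\theta)$, the projections $Q$, $S$, and $A$ are the same with or without labels, and hence so is $\mathcal G_D$. Apply Lemma 4(b) without labels and Lemma 4(a) with them. This gives $\sigma_D^2\le2\sqrt7\,\sigma_{\rm lab}\,\sigma_D$. Theorem 1 gives $\sigma_U^2\le C_1\sigma_D^2$. ∎

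### A.8 Proof of Theorem 4

There is no parameter $\theta$ in these examples, and $H$ is uniform on $[0,1]$. Any functions $f_i$ with supremum 1 arise from a kernel on $n+1$ points: set $f(i\mid y)=f_i(y)/n$ and observe $X_i=i$. We also use the fact that $U_1\psi=0$ makes all autocovariances of the urn sampler vanish, so that $\sigma_U^2=\operatorname{var}\psi$.

(a) Take the Dirichlet process with mass 1 and put $\epsilon=1/\kappa$. For disjoint intervals $I_1,I_2$ of length $\epsilon$, let

$$
f_1=1_{I_1}+\epsilon1_{I_2},\qquad f_2=1_{I_2}.
$$

Given $Y_2$, the event $Y_1\in I_1$ has probability $1/(2+\epsilon)$. Its centered indicator $\psi$ therefore has $U_1\psi=0$ and variance at least $2/9$.

Given $Y_1\in I_1$, the ratio $B=P(I_1)/P(I_1\cup I_2)$ is Beta$(1+\epsilon,1+\epsilon)$, whose density is at most 2. The blocked step moves $Y_1$ out of $I_1$ with probability at most $E\min(1,\epsilon/B)=O(\epsilon\log\kappa)$. The acceleration step does so with probability at most $\epsilon$. Thus $\mathcal G_D(\psi)=O(\epsilon\log\kappa)$ for $\lambda$ near 1. Apply Lemma 4(a) with $z=\psi$.

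(b) Let $f_i\equiv1$, $a_1=b_1\to\infty$, and $a_2=b_2\to0$. In the limit, the weights are $(\frac12,\frac12,0)$ or $(\frac12,0,\frac12)$ with equal probability. Let $\psi$ be the indicator that label 2 occurs minus the indicator that label 3 occurs.

In the limiting model, $D\psi=(1-2^{-n})\psi$. Hence $\sigma_D^2\ge2^n$ for $\lambda$ near 1.

Each urn update returns label 1 with probability $\frac12$, independently of the past. After $n-1$ consecutive 1's, the sign of $\psi$ is forgotten. Within two sweeps, consider for $j=1,\dots,n$ the event that update $j$ is not 1 and the next $n-1$ updates are 1. These events are disjoint and each has probability $2^{-n}$. So the lag-$k$ autocovariance is at most $(1-n2^{-n})^{\lfloor k/2\rfloor}$ in absolute value, and $\sigma_U^2\le4\cdot2^n/n$.

For fixed $\lambda$, both discounted variances converge to their values in the limiting model. The claim follows for parameters close enough to the limit.

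(c) Take the Dirichlet process with mass 1. Put $\epsilon=2^{-n/8}$, $I_0=[0,\epsilon]$, and $f_i=(1+1_{I_0})/2$. Let

$$
\psi=(I-U_1)1\{Y_1\in I_0\},
$$

with $U_1$ as in setting (PY). Then $\sigma_U^2\le1$.

Let $\Omega$ be the event that exactly one distinct value of $\mathbf Y$ lies in $I_0$ and that it has multiplicity at least $3n/4$. The posterior normalizing constant is at least $\epsilon/n$, the prior probability of a single cluster located in $I_0$. If fewer than $3n/4$ coordinates lie in $I_0$, the likelihood is at most $\epsilon^2$. Two distinct values in $I_0$ have prior probability at most $n^2\epsilon^2$. Hence $\pi(\Omega^c)\le2n^3\epsilon$.

Let $m_1=\#\{j\ge2:K_j=1\}$ and $z=1\{m_1>n/2\}$. Then $Az=z$. On $\Omega$, label 1 holds at least $3n/4$ or at most $n/4$ of the observations. The beta law of $p_1$ given the labels shows that $z=1\{p_1>1/2\}$ outside an event of exponentially small probability. So, for the sampler with labels, $\mathcal G_D(z)$ is exponentially small when $\lambda$ is near 1.

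It remains to bound $\langle\psi,z\rangle$ from below. Let $x$ and $x'$ be the prior probabilities of $Y_1\in I_0$ given $(K_j,Y_j)_{j\ge2}$ and given $\mathbf Y_{-1}$, respectively. With $\varphi(x)=2x/(1+x)$,

$$
\langle\psi,z\rangle=E[z\{\varphi(x)-\varphi(x')\}].
$$

On $\Omega\cap\{z=1\}$, for large $n$,

$$
x-x'\ge\frac{m_1+1}{n+1}-\frac{m_1+\epsilon}n\ge\frac1{2n^2}.
$$

The first stick is a size-biased pick from $P$ (Pitman 1996). So, given $\mathbf Y$, it labels a cluster of size $k$ with probability $k/(n+1)$. Thus $\pi(\Omega\cap\{z=1\})\ge1/2$ for large $n$. Since $\varphi'\ge1/2$ on $[0,1]$,

$$
\langle\psi,z\rangle\ge\frac1{8n^2}-2n^3\epsilon.
$$

Lemma 4(a) now shows that $\sigma^2_{\rm lab}$ is exponentially large. ∎
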